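# Learning where to abstain without learning to forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic forecaster who may abstain on a fixed proportion of cases should do so where the entropy of the Continuous Ranked Probability Score (CRPS) is largest. The existing procedure finds this region by estimating the conditional distribution, and uses unlabeled data only to set a threshold. We ask whether the region can be learned from fewer labels than the forecast. We assume that the conditional distribution is $h$-Hölder in Wasserstein distance and that the optimal region belongs to a Vapnik–Chervonenkis class. The distribution of the covariates on $[0,1]^d$ is otherwise arbitrary. With $n$ labeled and $N$ unlabeled observations, we prove that the minimax rate for learning the region is
$$
n^{-1/2}+\Big[(n+N)\log\Big(1+\frac{n^2}{n+N}\Big)\Big]^{-h/d}.
$$
The bounds match up to constants, except for a logarithmic factor when $d=4h$. Forecasting cannot be done faster than $n^{-h/d}$, whatever $N$ is. In dimension $d>4h$, unlabeled data thus allow one to locate the region with the square root of the number of labels needed to forecast. No plug-in rule achieves this gain.

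## 1 Introduction

A probabilistic forecast describes a response $Y\in\mathbb R$ by a distribution that depends on covariates $X\in\mathbb R^d$. Its quality is commonly measured by the CRPS (Gneiting and Raftery, 2007). Minimax rates for distributional regression are now known under several losses (Pic et al., 2023; Dombry et al., 2023; Kunkel et al., 2026), and they deteriorate quickly with the dimension.

The reject option lets a predictor decline the cases it would handle worst. It goes back to Chow (1970). It has been studied with a fixed rejection rate in classification (Denis and Hebiri, 2020) and regression (Zaoui et al., 2020), and with a fixed cost in regression by Noskov et al. (2023). Dombry and Zaoui (2025) introduced it in distributional regression and showed that the optimal rule thresholds the CRPS entropy of the conditional distribution. Their procedure estimates this distribution from $n$ labeled points and calibrates the threshold on $N$ unlabeled points. For $d\ge2$, its excess risk is at most of order $n^{-h/(2h+d)}+N^{-1/2}$.

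In that procedure the rejection region is a by-product of the forecast. Yet the region may be much simpler than the forecast, and it may be needed first. A pilot study, for instance, has to decide which cases are predictable enough to justify collecting a large training set. *How many labels does this decision require, and can unlabeled data replace them?* To our knowledge, this question has not been considered.

The closest results concern variances and functionals. Differences of nearby responses estimate a variance without a good estimate of the mean (Wang et al., 2008; Robins et al., 2008; Shen et al., 2020). Recent advances assume a constant variance and a design density bounded above and below (Aronow and Lopatto, 2026; see also Dobriban et al., 2026). Kong and Valiant (2018) estimate the best achievable error of a linear model with too few samples to fit it. For treatment effects with $m$ covariate categories, Zeng et al. (2024) show that $m=o(n\log n)$ is necessary for consistency. They also show that $m=o(n^2)$ suffices for a weighted effect when the covariate distribution is known. These two scales reappear as the endpoints of our rate.

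**Contributions.** We keep the assumptions of Dombry and Zaoui (2025) and choose the region from a class of its own, as in Cortes et al. (2016).

1. We construct a semi-supervised estimator of the region which never forms a forecast. It attains the rate above and controls the rejection rate to order $(n+N)^{-1/2}$.
2. We prove the corresponding lower bound for all sample sizes. It holds even if the optimal region is known to be one of two given sets.
3. We show that forecasting cannot beat the rate $n^{-h/d}$. For $d>2h$, plug-in rules cannot beat $(n\log n)^{-h/d}$, whichever estimator they use and however large $N$ is.

**Outline of the paper.** Section 2 describes the problem and the procedure. Section 3 states the results. All proofs are in the supplementary material.

**Notations.** We identify a distribution on $\mathbb R$ with its distribution function, and write $W_1(F,G)=\int|F-G|$. For a signed measure $\nu$, $\|\nu\|$ is its total variation norm and $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$. Throughout, $n\ge3$, $N\ge0$ and $T=n+N$. The constant $C$ may change from line to line and never depends on $n$, $N$ or the unknown distribution.

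## 2 General framework

Section 2.1 isolates the part of the excess risk that is due to abstention. Section 2.2 states the assumptions, and Section 2.3 defines the procedure.

### 2.1 The abstention risk

Let $(X,Y)\sim P$, and let $F_x^*$ be the distribution of $Y$ given $X=x$. The score is $\mathrm{CRPS}(F,y)=\int(F(u)-\mathbf 1_{\{y\le u\}})^2du$. Its entropy and divergence are
$$
\mathrm{Ent}(F)=\int F(1-F)=\tfrac12\iint|y-y'|\,F(dy)F(dy'),\qquad \mathrm{Div}(F,G)=\int(F-G)^2 .
$$
A predictor with reject option is a pair $(F,A)$. It issues $F_x$ if $x\in A$ and abstains otherwise. Its rejection rate is $r(A)=P_X(A^c)$. We fix a target rate $\varepsilon\in(0,1)$.

**Assumption 1.** The distribution of $\mathrm{Ent}(F_X^*)$ has no atom.

Let $\lambda_\varepsilon$ be the lower $(1-\varepsilon)$-quantile of $\mathrm{Ent}(F^*_X)$, and let $A^*=\{x:\mathrm{Ent}(F_x^*)\le\lambda_\varepsilon\}$. The risk of $(F,A)$ is $\mathbb E[\mathrm{CRPS}(F_X,Y)\mathbf 1_A(X)]+\lambda_\varepsilon r(A)$. By Dombry and Zaoui (2025, Propositions 3 and 4), the pair $(F^*,A^*)$ is optimal, $r(A^*)=\varepsilon$, and the excess risk is
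$$
\mathcal E(F,A)=\mathbb E\big[\mathrm{Div}(F_X,F^*_X)\mathbf 1_A(X)\big]+\mathcal L(A),\qquad
\mathcal L(A)=\mathbb E\big[|\mathrm{Ent}(F^*_X)-\lambda_\varepsilon|\,\mathbf 1_{A\triangle A^*}(X)\big].\tag{1}
$$
We call $\mathcal L(A)$ the *abstention risk*. Once $A$ is chosen, no later improvement of the forecast can remove it.

### 2.2 The statistical model

We observe $n$ independent copies of $(X,Y)$ and, independently, $N$ copies of $X$. Fix $h\in(0,1]$ and $L,M>0$. The next assumption is the one under which Dombry and Zaoui (2025) obtain their rates.

**Assumption 2.** The support $\mathcal X$ of $P_X$ lies in $[0,1]^d$, $\mathbb E|Y|<\infty$, and for all $x,x'\in\mathcal X$,
$$
W_1(F_x^*,F_{x'}^*)\le L\|x-x'\|^h,\qquad \int\sqrt{F_x^*(1-F_x^*)}\le M .
$$

In particular, $\mathrm{Ent}(F^*_x)\le M$. Let $\mathcal A$ be a class of Borel subsets of $[0,1]^d$ with VC dimension $1\le V<\infty$. For measurability, we suppose that its members are pointwise limits of sequences from a countable subclass.

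**Assumption 3.** Up to a $P_X$-null set, $A^*$ belongs to $\mathcal A$.

We denote by $\mathcal M$ the set of distributions satisfying Assumptions 1–3. For example, Assumption 3 holds with half-spaces when the entropy is a strictly increasing function of an unknown linear index. It places no restriction on the location or the shape of $F^*_x$. Our rate is
$$
\rho=\rho_{n,N}=\max\Big\{n^{-1/2},\ \big[T\log(1+n^2/T)\big]^{-h/d}\Big\}.
$$

### 2.3 Data-driven procedure

We estimate the measure $\Psi(A)=\mathbb E[\mathrm{Ent}(F_X^*)\mathbf 1_A(X)]$ by a signed measure $\hat\Psi$, defined below. Let $\hat r(A)$ be the proportion of the $T$ covariates outside $A$. The estimator $\hat A$ minimizes over $\mathcal A$, up to an error $\rho$, the criterion
$$
\hat\Psi(A)+2M\rho\sqrt T\,|\hat r(A)-\varepsilon|.\tag{2}
$$

**The case $d\le2h$.** Match the first $2\lfloor n/2\rfloor$ labeled points by repeatedly removing the pair with the closest covariates. Let $\hat\Psi$ be the average over these pairs of $\frac14|Y_i-Y_{i'}|(\delta_{X_i}+\delta_{X_{i'}})$.

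**The case $d>2h$.** The construction has three steps. Put $a=d/h$, $T_0=\min(T,n^2)$ and $\Lambda=\log(1+n^2/T_0)$.

First, we split the CRPS kernel into scales. Let $g_\ell(z)=\frac12\mathbb E|z+\ell U|$, with $U$ uniform on $[-1,1]$. Let $\ell_j=2^{-j}$, and let $J$ be the last index with $\ell_J\ge\rho$. Set
$$
k_0=g_1,\qquad k_j=g_{\ell_j}-g_{\ell_{j-1}}\quad(1\le j\le J).
$$

Second, we compute weights from the covariates alone. Take disjoint sets $I,I'$ of $n_1=\lfloor n/3\rfloor$ labeled points. From the remaining covariates, form a pool whose size is an independent Poisson variable of mean $\tau=T_0/6$. If too few are available, set $\hat\Psi=0$. For $K\ge1$, define the entire function
$$
R_K(z)=\Big(1+\big(1+\tfrac{2K}3\big)z\Big)\Big(\frac{\sin\sqrt{Kz}}{\sqrt{Kz}}\Big)^4 ,
$$
which satisfies $R_K(0)=R_K'(0)=1$. At scale $j$, partition $[0,1]^d$ into $m_j$ equal cubes. For a cube $c$, let $N_c$ be the number of pool points in $c$, and let $\hat Q_c$ be their empirical distribution (zero if $N_c=0$). The weight
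$$
\Omega_c=\tau\,\frac{1-R_{K_j}^{(N_c+1)}(0)}{N_c+1}
$$
is a bias-reduced estimate of $1/P_X(c)$. It vanishes when $N_c=0$.

Third, we compare responses in the same cube. We set $\hat\Psi=\sum_{j=0}^J\hat\Psi_j$, where
$$
\hat\Psi_j=\frac1{n_1^2}\sum_{i\in I,\,i'\in I'}\ \sum_c\Omega_c\,\mathbf 1_{\{X_i,X_{i'}\in c\}}\,k_j(Y_i-Y_{i'})\,\big(\delta_{X_i}+\delta_{X_{i'}}-\hat Q_c\big).\tag{3}
$$

To choose the parameters, fix $\gamma$ and $\kappa$ as follows.

- If $a<4$, take $\max(1,a-2)<\gamma<a/2$ and $\kappa=\min(1,2+\gamma-a)/(36a)$.
- If $a\ge4$, take $\gamma=1+a/4$ and $\kappa=1/(36a)$.

With $s_j=\ell_j/\rho$, let
$$
m_j=\big\lceil(\rho^{-a}s_j^{-\gamma})^{1/d}\big\rceil^d,\qquad
K_j=\begin{cases}\max(1,\kappa\Lambda)&\text{if }\ell_j\le\sqrt\rho,\\ 1&\text{otherwise.}\end{cases}
$$

**Remark 1.** The last factor in (3) is a second-order bias correction in the spirit of Robins et al. (2008). The weights adapt the polynomial approximation method of Jiao et al. (2015) and Wu and Yang (2016). Multiscale decompositions are used in distributional regression by Tang and Yang (2025), among others. Here they make the bias at each scale quadratic in $W_1$, whereas the bias of the unsplit kernel can be linear.

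## 3 Statistical guarantees

We give the upper bound in Section 3.1 and the lower bound in Section 3.2. Section 3.3 compares the resulting rate with those of forecasting and of plug-in rules.

### 3.1 Rates of convergence

The first result does not need Assumptions 1 and 3.

**Proposition 1.** *Under Assumption 2, if $d\ne4h$, then $\mathbb E\|\hat\Psi-\Psi\|_{\mathcal A}\le C\sqrt V\rho_{n,N}$, where $C$ depends only on $d,h,L,M$. If $d=4h$, the same holds with $C\log n$ in place of $C$.*

It leads to an oracle inequality.

**Theorem 1.** *Let $d\neq4h$. Under Assumptions 1 and 2, for every $A_0\in\mathcal A$ with $r(A_0)=\varepsilon$,*
$$
\mathbb E\,\mathcal L(\hat A)\le\mathcal L(A_0)+C\sqrt V\rho_{n,N}.
$$
*If Assumption 3 also holds, then*
$$
\mathbb E\,\mathcal L(\hat A)\le C\sqrt V\rho_{n,N}\qquad\text{and}\qquad\mathbb E|r(\hat A)-\varepsilon|\le C\sqrt{V/(n+N)} .
$$
*If $d=4h$, the same holds with $C\log n$ in place of $C$.*

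### 3.2 Minimax lower bound

Call $\mathcal A$ *nondegenerate* if it contains sets $A_1,A_2$ such that $A_1\setminus A_2$, $A_2\setminus A_1$, $A_1\cap A_2$ and $[0,1]^d\setminus(A_1\cup A_2)$ have nonempty interiors. Balls, boxes and, for $d\ge2$, half-spaces form such classes.

**Theorem 2.** *If $\mathcal A$ is nondegenerate, there is a constant $C$, depending only on $d,h,L,M,\varepsilon,A_1,A_2$, such that for all $n$ and $N$,*
$$
\inf_{\tilde A}\ \sup_{P\in\mathcal M}\mathbb E\,\mathcal L(\tilde A)\ge C^{-1}\rho_{n,N}.
$$
*The infimum is over all estimators, including randomized ones and those with values outside $\mathcal A$.*

For $d>4h$, which includes every $d\ge5$, Theorems 1 and 2 give the following picture.

| Unlabeled sample | Minimax abstention risk |
|---|---|
| $N\le n$ | $(n\log n)^{-h/d}$ |
| $N=n^\beta$, $1<\beta<2$ | $(N\log N)^{-h/d}$ |
| $N\ge n^2$ | $n^{-2h/d}$ |

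In the middle regime, revealing the responses of all the unlabeled points would not improve the rate.

The difficulty in Theorem 2 comes from Assumption 3. The sign of $\mathrm{Ent}(F_x^*)-\lambda_\varepsilon$ must be constant on $A_1\setminus A_2$, and every nonnegative reweighting of the design preserves it. It is therefore not enough to make the design weights hard to estimate, as one would for a functional. The sign must be hidden from clusters of nearby observations of every size and diameter. We do this with *decoys*. These are finite configurations whose entropy is exactly at the threshold, so that they are allowed under both hypotheses. A signed mixture of decoys can imitate a cell whose entropy lies on either side of the threshold.

### 3.3 Comparison with forecasting and plug-in rules

In this section, $\mathcal A$ is nondegenerate.

**Proposition 2.** *For all $n$ and $N$, every estimator $(\tilde F,\tilde A)$ satisfies*
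$$
\sup_{P\in\mathcal M}\mathbb E\,\mathcal E(\tilde F,\tilde A)\ge C^{-1}n^{-h/d}.
$$
*This remains true if $P_X$, $A^*$ and the entropy function are known.*

Suppose that $d>4h$ and that unlabeled data are unlimited. Forecasting to accuracy $\eta$ takes at least of order $\eta^{-d/h}$ labels. Choosing the region to the same accuracy takes of order $\eta^{-d/(2h)}$.

We finally consider the plug-in rule of Dombry and Zaoui (2025). Let $\hat F$ be any estimator built from the labeled sample, and let $\zeta$ be an independent uniform perturbation. Let $\hat G_N$ be the empirical distribution function of the perturbed scores $\mathrm{Ent}(\hat F_{X_i})+\zeta_i$ of the unlabeled points. The rule accepts on
$$
A_N^{\rm plug}=\{x:\hat G_N(\mathrm{Ent}(\hat F_x)+\zeta)\le1-\varepsilon\}.
$$

**Corollary 1.** *Let $d>2h$. For all sufficiently large $n$, all $N\ge n$ and every $\hat F$,*
$$
\sup_{P\in\mathcal M}\mathbb E\,\mathcal L(A_N^{\rm plug})\ge C^{-1}(n\log n)^{-h/d}.
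$$

Every such rule is thus polynomially suboptimal when $N\ge n^\beta$ with $\beta>1$. For $d=8$, $h=1$ and $N=n^2$, the bound of Dombry and Zaoui, which does not use Assumption 3, is $n^{-1/10}$. No plug-in rule beats $(n\log n)^{-1/8}$ on $\mathcal M$, while our procedure attains $n^{-1/4}$.

## 4 Conclusion and perspectives

When the optimal region is simple, it can be learned long before the forecast. Unlabeled data make this possible, and for $d>4h$ they keep improving the rate until $N$ is of order $n^2$.

Three questions remain. Our bounds differ by a factor $\log n$ when $d=4h$. The lower bound for $N<n^2$ uses irregular designs, which Assumption 2 allows, and a design density bounded above and below may permit faster rates. Finally, our procedure depends on $h$ and $M$, its constants are large, and we have not tested it numerically. An adaptive and practical version would be of interest.

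# Supplementary material

## A Technical lemmas

Lemmas 1–3 serve the upper bound, and Lemmas 4 and 5 the lower bound. The first is the classical type 2 property of VC classes (see Pisier, 1984).

**Lemma 1.** *For independent random signed measures $\nu_i$ on $[0,1]^d$,*
$$
\mathbb E\Big\|\sum_i(\nu_i-\mathbb E\nu_i)\Big\|_{\mathcal A}\le C\Big(V\sum_i\mathbb E\|\nu_i\|^2\Big)^{1/2}.
$$

*Proof.* Given $\nu_i$, draw $U_i$ from $|\nu_i|/\|\nu_i\|$. Let $w_i=\pm\|\nu_i\|$ have the sign of $\nu_i$ at $U_i$, with $w_i=0$ if $\nu_i=0$. Then $\nu_i=\mathbb E[w_i\delta_{U_i}\mid\nu_i]$.

By Jensen's inequality and symmetrization, the left side is at most $2\mathbb E\|\sum_i\epsilon_iw_i\delta_{U_i}\|_{\mathcal A}$, with independent random signs $\epsilon_i$. For every probability $Q$ and $0<u\le1$, the $L^2(Q)$ covering number of $\mathcal A$ at radius $u$ is at most $(C/u)^{CV}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Take $Q\propto\sum w_i^2\delta_{U_i}$. Dudley's entropy bound shows that the expectation over the signs is at most $C(V\sum w_i^2)^{1/2}$. Jensen's inequality concludes. ∎

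Write $B_j(F,G)=\iint k_j(y-y')F(dy)G(dy')$, which is a symmetric bilinear form. Let $\Psi_j(dx)=B_j(F_x^*,F_x^*)P_X(dx)$.

**Lemma 2.** *Under Assumption 2:*

1. *$\|\Psi-\sum_{j\le J}\Psi_j\|\le\ell_J/4$;*
2. *$\mathbb E\,k_j(Y-Y')^2\le C\ell_j^2$ for independent $Y\sim F_x^*$, $Y'\sim F^*_{x'}$ and all $x,x'\in\mathcal X$;*
3. *$|B_j(F-G,F-G)|\le W_1(F,G)^2/\ell_j$ for all $F,G$ with finite mean.*

*Proof.* We have $0\le g_\ell(z)-|z|/2\le\ell/4$. This gives the first claim, and the second for $j\ge1$.

For $j=0$, write $Y-\mathbb EY=\int(F_x^*(y)-\mathbf 1_{\{Y\le y\}})dy$. Minkowski's inequality gives $\mathrm{Var}(Y)\le M^2$. Moreover $|\mathbb EY-\mathbb EY'|\le L\sqrt d$, so the second claim follows.

Finally, $g_\ell'(z)=\frac12\max(-1,\min(1,z/\ell))$, so $k_j'$ is $\ell_j^{-1}$-Lipschitz. By Kantorovich duality, the derivative of $y\mapsto\int k_j(y-y')(F-G)(dy')$ is bounded by $W_1(F,G)/\ell_j$. A second use of duality gives the third claim. ∎

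**Lemma 3.** *Let $Z$ be Poisson with mean $x>0$, and let $\omega=x\,(1-R_K^{(Z+1)}(0))/(Z+1)$. Then*
$$
|\mathbb E\omega-1|\le\frac3{Kx},\qquad \mathbb E\omega^2\le Ce^{36K},\qquad \mathrm{Var}(\omega)+\mathbb E\frac{\omega^2}{Z+1}\le\frac{Ce^{36K}}x .
$$

*Proof.* Since $R_K(0)=1$, a shift of the summation index gives
$$
\mathbb E\omega=1-\mathbb ER_K^{(Z)}(0)=1-e^{-x}R_K(x).
$$
The first bound follows from $0\le R_K(x)\le(1+2Kx)\min(1,(Kx)^{-2})$.

For complex $z$, we have $|R_K(z)|\le e^{6\sqrt{K|z|}}\le e^{18K+|z|/2}$. Cauchy's estimate on $|z|=2i$, together with $i!\le e\sqrt i\,(i/e)^i$, gives
$$
|R_K^{(i)}(0)|\le e\sqrt i\,2^{-i}e^{18K}\le Ce^{18K}i^{-1/2}\qquad(i\ge1).
$$
Put $W=x/(Z+1)$. For every $l\ge1$, $\mathbb E[x^l/((Z+1)\cdots(Z+l))]\le1$. Hence $\mathbb EW^2\le2$ and $\mathbb E[W^2/(Z+1)]\le6/x$. These bound $\mathbb E\omega^2$ and $\mathbb E[\omega^2/(Z+1)]$.

Next, $(Z+1)^{-2}\le((Z+1)(Z+2))^{-1}+(Z+1)^{-3}$, so $\mathbb EW^2\le1+6/x$. As $\mathbb EW=1-e^{-x}$, we obtain $\mathbb E(W-1)^2\le8/x$. The variance bound follows from
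$$
(\omega-1)^2\le2(W-1)^2+Ce^{36K}W^2/(Z+1).\qquad∎
$$

The next lemma says that a signed mixture of Poisson variables can imitate the constant $1$.

**Lemma 4.** *There is an absolute constant $C_1\ge4$ with the following property. For every $K\ge1$, some signed measure $\sigma$ on $[0,\infty)$ of total mass $1$ satisfies*
$$
\|\sigma\|\le C_1K,\qquad\int w\,|\sigma|(dw)\le C_1,\qquad\sum_{j\ge0}(1+j)^2|\sigma_j-\mathbf 1_{\{j=1\}}|\le C_1e^{-K},
$$
*where $\sigma_j=\int e^{-w}\frac{w^j}{j!}\sigma(dw)$.*

*Proof.* Fix an even Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $b=\sqrt{45K}$, $\phi_b(v)=b\phi(bv)$ and $\psi=\phi_b+\frac12\phi_b''$. Let $\sigma$ be the image of $\psi(v)dv$ under $v\mapsto v^2$. It has total mass $1$, and $\int w^l|\sigma|(dw)\le Cb^{2-2l}$ for $l=0,1,2,3$. This proves the first two bounds.

Let $f_j(v)=e^{-v^2}v^{2j}/j!$. Then $\sigma_j=\int f_j\psi$ and $\mathbf 1_{\{j=1\}}=f_j(0)+\frac12f_j''(0)$. Since $\hat\psi(u)=(1-u^2/2)\hat\phi(u/b)$, Fourier inversion gives
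$$
|\sigma_j-\mathbf 1_{\{j=1\}}|\le\int_{|u|>b}(1+u^2)|\hat f_j(u)|\,du .
$$
For $|z|<1$,
$$
\sum_jz^j\hat f_j(u)=\sqrt{\frac\pi{1-z}}\exp\Big(-\frac{u^2}{4(1-z)}\Big),\qquad \mathrm{Re}\,\frac1{1-z}\ge\frac12 .
$$
Cauchy's estimate on $|z|=1-1/(j+2)$ yields $|\hat f_j(u)|\le e\sqrt{\pi(j+2)}\,e^{-u^2/8}$. Therefore
$$
|\sigma_j-\mathbf 1_{\{j=1\}}|\le C(1+j)e^{-b^2/9}=C(1+j)e^{-5K},
$$
and the indices $j\le e^K$ contribute at most $Ce^{-K}$ to the sum. The other indices contribute at most
$$
4e^{-K}\sum_jj^3|\sigma_j|\le4e^{-K}\int(w^3+3w^2+w)\,|\sigma|(dw)\le Ce^{-K}.\qquad∎
$$

For $x=(x_1,\dots,x_k)\in([0,1]^d)^k$, let $D_i=\min(1,\min_{j\ne i}\|x_i-x_j\|)$, with $D_1=1$ if $k=1$.

**Lemma 5.** *If $d>2h$, there is $C_0\ge1$ such that $\int\prod_{i\le k}D_i^{-h}dx\le C_0^k\,k!$ for all $k$.*

*Proof.* Let $k\ge2$ and $g(x,x')=\min(1,\|x-x'\|)^{-h}$. Since $d>2h$, the quantity $b^2=\sup_x\int g(x,x')^2dx'$ is finite. We have
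$$
\prod_iD_i^{-h}\le\sum_f\prod_ig(x_i,x_{f(i)}),
$$
where $f$ ranges over the self-maps of $\{1,\dots,k\}$ without fixed point.

Each product integrates to at most $b^k$. Indeed, an index outside the image of $f$ can be integrated out at cost $b$. Repeating this leaves only cycles. On a cycle of length $l\ge2$, one variable costs $b^2$ by the Cauchy–Schwarz inequality, and the remaining path costs $b^{l-2}$. There are at most $k^k\le e^kk!$ maps, so $C_0=eb$ works. ∎

## B Proofs for Section 3.1

### Proof of Proposition 1

Suppose first that $d\le2h$. Among $k\ge2$ points of the cube, two are within distance $Ck^{-1/d}$. The average of $\|X_i-X_{i'}\|^h$ over the matched pairs is therefore at most $Cn^{-1/2}$.

Given the covariates, the pairs are independent. The conditional mean of $|Y_i-Y_{i'}|/2$ is within $L\|X_i-X_{i'}\|^h$ of both $\mathrm{Ent}(F^*_{X_i})$ and $\mathrm{Ent}(F^*_{X_{i'}})$. Its second moment is bounded, as in Lemma 2. Apply Lemma 1 conditionally to the pairs, and then to the measures $\mathrm{Ent}(F^*_{X_i})\delta_{X_i}$. This gives the bound $C\sqrt{V/n}$.

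Now let $d>2h$. At least $2\tau$ covariates are available for the pool, so it overflows with probability at most $1/\tau$. In that event the error is at most $M$. At a cost $M/\tau\le C\rho$, we may therefore suppose that the supply of covariates is infinite.

**Step 1: one scale.** We show that
$$
\mathbb E\|\hat\Psi_j-\Psi_j\|_{\mathcal A}\le C\sqrt V\Big[\frac{m_j^{-2/a}}{\ell_j}+\frac{\ell_jm_j}{T_0K_j}+\frac{e^{18K_j}\ell_j}{\sqrt n}+\frac{e^{18K_j}\ell_j\sqrt{m_j}}n\Big].\tag{4}
$$
We drop the index $j$ from $\ell,m,K,k,B$, and sum only over cubes with $p_c=P_X(c)>0$. Let $Q_c=P_X(\cdot\mid c)$, $F_c=\int F_x^*Q_c(dx)$ and $\omega_c=p_c\Omega_c$. The $\omega_c$ are independent, and Lemma 3 applies to them with $x=\tau p_c$.

Write (3) as $(\hat P\otimes\hat P')\mathcal H$. Here $\hat P$ and $\hat P'$ are the empirical measures of $I$ and $I'$, and $\mathcal H$ is a measure-valued kernel. Its norm is at most $3|\Omega_ck(y-y')|$ when both covariates lie in $c$, and it vanishes when they lie in different cubes.

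We first replace $\hat P$ by $P$. Let $\hat p_c'$ be the proportion of $I'$ in $c$, so that $\mathbb E(\hat p_c')^2\le p_c^2+p_c/n_1$. By Lemma 2 and Minkowski's inequality given the covariates,
$$
\mathbb E\big\|\hat P'\mathcal H((X,Y),\cdot)\big\|^2\le C\ell^2\sum_cp_c\,\mathbb E\Omega_c^2\,\Big(p_c^2+\frac{p_c}{n_1}\Big)\le C\ell^2e^{36K}\Big(1+\frac m{n_1}\Big).
$$
Apply Lemma 1 given $I'$ and the pool. The cost of the replacement is bounded by the last two terms of (4).

Similarly, $\mathbb E\|P\mathcal H(\cdot,(X,Y))\|^2\le C\ell^2\sum_cp_c\mathbb E\omega_c^2\le C\ell^2e^{36K}$. Replacing $\hat P'$ by $P$ thus costs at most the third term.

Define $\nu_c(dx)=[2B(F_x^*,F_c)-B(F_c,F_c)]Q_c(dx)$, so that $\|\nu_c\|\le C\ell$. What remains is
$$
\begin{aligned}
(P\otimes P)\mathcal H-\Psi_j={}&-\sum_c\omega_cp_cB(F_c,F_c)(\hat Q_c-Q_c)+\sum_c(\omega_c-\mathbb E\omega_c)p_c\nu_c\\
&+\sum_c(\mathbb E\omega_c-1)p_c\nu_c+\Big(\sum_cp_c\nu_c-\Psi_j\Big).
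\end{aligned}
$$
For the first sum, apply Lemma 1 to the pool points given the counts. Empty cubes do not contribute. For the second sum, apply it across cubes. By Lemma 3, their expected norms $\|\cdot\|_{\mathcal A}$ add up to at most
$$
C\ell\sqrt V\Big(\sum_cp_c^2\Big[\mathbb E\frac{\omega_c^2}{N_c+1}+\mathrm{Var}(\omega_c)\Big]\Big)^{1/2}\le C\ell e^{18K}\sqrt{V/\tau},
$$
and $\tau\ge n/6$. The third sum has norm at most $C\ell m/(K\tau)$, again by Lemma 3.

On $c$, the last term has density $-B(F_x^*-F_c,F_x^*-F_c)$ with respect to $P_X$. Since $W_1(F_x^*,F_c)\le Cm^{-1/a}$, Lemma 2 bounds its norm by $Cm^{-2/a}/\ell$. This proves (4).

**Step 2: summing the scales.** The definitions give
$$
n^{-1/2}\le\rho\le n^{-1/a},\qquad\rho^{-a}\le2T_0\Lambda,\qquad\Lambda\le\log(1+n).
$$
Also $1\le s_j\le1/\rho$, so $\rho^{-a}s_j^{-\gamma}\ge1$, and rounding changes $m_j$ by a bounded factor. After division by $\rho$, the four terms in the bracket of (4) are at most constant multiples of
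$$
s_j^{2\gamma/a-1},\qquad s_j^{1-\gamma}\Lambda/K_j,\qquad e^{18K_j}\ell_j,\qquad e^{18K_j}s_j^{1-\gamma/2}\rho^{-a/2}/n .
$$
We sum each over $j$, using $e^{18K_j}\le Ce^{18\kappa\Lambda}\le Cn^{18\kappa}$.

- The first sum is bounded if $a\ne4$, because $\gamma<a/2$. It equals $J+1$ if $a=4$.
- In the second, the scales $\ell_j\le\sqrt\rho$ contribute at most $C/\kappa$, because $\gamma>1$. The others contribute at most $C\Lambda\rho^{(\gamma-1)/2}\le C$.
- The third is at most $C+Cn^{18\kappa}\sqrt\rho\le C$.
- For the fourth, suppose first that $a\ge4$. Then $\rho^{-a/2}/n\le(2\Lambda/(e^\Lambda-1))^{1/2}\le Ce^{-\Lambda/4}$, which absorbs $e^{18\kappa\Lambda}$. The sum is at most $C$ if $a>4$, and at most $C(J+1)$ if $a=4$. If $a<4$, then $1/n\le\rho^2$ bounds the sum by $Cn^{18\kappa}\rho^{(2+\gamma-a)/2}\le C$.

Since $\ell_J<2\rho$ and $J+1\le C\log n$, the first claim of Lemma 2 completes the proof. ∎

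### Proof of Theorem 1

For every Borel set $A$,
$$
\Psi(A)-\Psi(A^*)=\mathcal L(A)+\lambda_\varepsilon(\varepsilon-r(A)).
$$
Put $\Theta=M\rho\sqrt T$, so that $\Theta\ge M\ge\lambda_\varepsilon$. Comparing the criterion (2) at $\hat A$ and at $A_0$ gives
$$
\mathcal L(\hat A)+\Theta|r(\hat A)-\varepsilon|\le\mathcal L(A_0)+2\|\hat\Psi-\Psi\|_{\mathcal A}+4\Theta\sup_{\mathcal A}|\hat r-r|+\rho .
$$
By Lemma 1, $\mathbb E\sup_{\mathcal A}|\hat r-r|\le C\sqrt{V/T}$. Take expectations and apply Proposition 1. Under Assumption 3, we can choose $A_0$ with $\mathcal L(A_0)=0$, which gives the last two bounds. ∎

## C Proofs for Section 3.2

We compare two priors through Poisson samples, as in Wu and Yang (2016). Aronow and Lopatto (2026) also turn signed corrections into priors, by a different construction.

Multiplying $Y$ by a positive constant multiplies $L$, $M$ and the risks by that constant. We may therefore suppose that $M\ge1$ and that $L$ is as large as needed in terms of $d,h,A_1,A_2$. We write $\mathfrak R$ for the minimax risk in Theorem 2.

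### C.1 Reduction to step distributions

For a distribution $H$ on $[0,1]$ and $q\in[0,1/4]$, let
$$
F_{H,q}=\tfrac14\delta_0+\tfrac12H+(\tfrac14-q)\delta_1+q\delta_2 .
$$
Direct integration gives
$$
\mathrm{Ent}(F_{H,q})=\tfrac3{16}+\tfrac14\mathrm{Ent}(H)+q(1-q),\qquad W_1(F_{H,q},F_{H',q'})=\tfrac12W_1(H,H')+|q-q'|.\tag{5}
$$
These distributions satisfy the tail condition of Assumption 2.

For $v\in[0,1/4]$, let $s(v)\ge0$ solve $3s+4s^2=v$. Then $1/4\le s'\le1/3$. By (5), every distribution
$$
F_H^\circ=F_{H,\;1/8-s(\mathrm{Ent}(H))}
$$
has entropy $\lambda_0=19/64$. We call these distributions *neutral*.

Fix closed cubes $S_1,S_2,S_3,S_4$ in the interiors of $A_1\setminus A_2$, $A_2\setminus A_1$, $A_1\cap A_2$ and $[0,1]^d\setminus(A_1\cup A_2)$, respectively. Put $\alpha=\min(\varepsilon,1-\varepsilon)/2$. A *step distribution* of index $\theta\in\{1,2\}$ is a distribution $P$ with the following properties.

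- The four cubes have $P_X$-masses $\alpha$, $\alpha$, $1-\varepsilon-\alpha$ and $\varepsilon-\alpha$.
- $P_X$ is a finite mixture of uniform distributions on disjoint *pieces*, each a closed cube or a point.
- On each piece, $F_x^*$ is a constant $F_{H,q}$ with $0<q<1/4$. The Hölder condition holds with constant $(L-1)/2$.
- The entropy is at most $\lambda_0$ on $S_\theta$, at least $\lambda_0$ on $S_{3-\theta}$, and equal to $\lambda_0$ on $S_3\cup S_4$.

The associated loss is $\mathcal L^0(A)=\mathbb E[|\mathrm{Ent}(F^*_X)-\lambda_0|\mathbf 1_{A\triangle A_\theta}(X)]$. Step distributions violate Assumption 1, but a small perturbation repairs this.

**Lemma 6.** *For every prior on step distributions, the Bayes risk for $\mathcal L^0$ is at most $\mathfrak R$.*

*Proof.* Given a step distribution $P$ and $\eta>0$, define $P^\eta$ as follows. Replace $X$ by $X+\eta U$, with $U$ uniform on the unit ball. On the $\eta$-neighborhood of a piece, replace $q$ by $q-\eta x^{(1)}$ if the piece lies in $A_\theta$, and by $q+\eta x^{(1)}$ otherwise. Here $x^{(1)}$ is the first coordinate.

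For $\eta$ small enough, depending on $P$, the neighborhoods stay on the same side of $A_\theta$ as their pieces. Their mutual distances are at least half the original ones, and Assumption 2 holds.

The new covariate has a density, and the entropy is strictly monotone in $x^{(1)}$ on each neighborhood. Hence Assumption 1 holds. The entropy is almost surely below $\lambda_0$ on $A_\theta$ and above $\lambda_0$ elsewhere, so $A^*=A_\theta$ almost surely. Because $S_3$ has positive mass, $\lambda_\varepsilon\in[\lambda_0-\eta,\lambda_0]$. In particular $P^\eta\in\mathcal M$.

Given an estimator $\tilde A$, apply it after adding independent noises $\eta U_i$ to all the covariates, and accept $x$ when $x+\eta U_0\in\tilde A$. The noisy data are within total variation distance $n\eta$ of data from $P^\eta$. For small $\eta$, the $\mathcal L^0$-risk of this new rule at $P$ is therefore at most $\sup_{\mathcal M}\mathbb E\mathcal L(\tilde A)+(n+2)\eta$. The losses are bounded, so we may integrate over the prior and apply the reverse Fatou lemma as $\eta\to0$. ∎

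### C.2 Reduction to one cell

Let $m\ge1$ be an integer, $\mu>0$, $t=m^{-h/d}/2$ and $p=n/T$. In each of $S_1$ and $S_2$, place $m$ closed cubes, called *cells*. They have side $c_0m^{-1/d}$ and are at least that far apart, where $c_0>0$ is fixed. We identify each cell with $[0,1]^d$.

Put $H_0=\delta_0$, $H_1=\delta_t$, $H_2=(H_0+H_1)/2$, and $G_b=F_{H_b,\,1/8-s(t/8)}$ for $b=0,1,2$. Then
$$
G_2=\tfrac12(G_0+G_1),\qquad\mathrm{Ent}(G_0)=\mathrm{Ent}(G_1)=\lambda_0-\tfrac t{32},\qquad\mathrm{Ent}(G_2)=\lambda_0+\tfrac t{32}.\tag{6}
$$
The *state* of a cell is a finite measure on $[0,1]^d\times\mathbb R$, of one of two kinds.

- The three *signals* are $\xi_b=\mu\,\mathrm{Leb}\otimes G_b$.
- A *decoy* is a finite, possibly empty, sum $\sum_iw_i\,\delta_{x_i}\otimes F_i$. The $x_i$ are distinct, the $w_i$ are nonnegative, and the $F_i$ are neutral. We require $W_1(F_i,F_j)\le t\|x_i-x_j\|^h$ and $W_1(F_i,F^\circ_{\delta_0})\le t$.

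To *observe* a state, draw a Poisson process with that intensity. Keep all the covariates, and keep each response independently with probability $p$. For a signed measure $\Pi$ on states, $\mathsf O\Pi$ denotes the corresponding mixture of the distributions of the observation.

**Lemma 7.** *There is an absolute constant $C_2\ge1$ with the following property. Suppose that $m\ge C_2$, $m\mu\ge C_2T$ and $p\mu\le1$. Let $\Pi_-$ and $\Pi_+$ be distributions on states such that:*

1. *the only signals under $\Pi_-$ are $\xi_0,\xi_1$, and the only signal under $\Pi_+$ is $\xi_2$;*
2. *under both, the probability of a signal is the same and is at least $1/3$;*
3. *under both, the expected mass of the state is at most $C_3\mu$, where $C_3\ge1$;*
4. *$m\|\mathsf O\Pi_--\mathsf O\Pi_+\|\le1/4$.*

*Then $\mathfrak R\ge t/(CC_3)$.*

*Proof.* Draw $\theta$ uniformly. Draw independent states, from $\Pi_-$ in $S_\theta$ and from $\Pi_+$ in $S_{3-\theta}$. Let $Z_i$ be their total mass in $S_i$. Rescale each total to $\alpha$. Add uniform distributions on $S_3$ and $S_4$, with the prescribed masses and conditional distribution $F^\circ_{\delta_0}$.

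This defines a step distribution $P$. The Hölder condition holds between cells because all conditional distributions are within $t$ of $F^\circ_{\delta_0}$. It holds within cells by the definition of a decoy. If some $Z_i=0$, use any fixed step distribution instead.

Observe all $2m$ cells. We produce the two samples by first drawing, for each of the $T$ points, the cube $S_i$ that contains it. Points in $S_3\cup S_4$ are simulated directly. Points in $S_1\cup S_2$ are taken in random order from the labeled or unlabeled Poisson points of that cube, with fresh draws from $P(\cdot\mid X\in S_i)$ if the supply runs out. Given the states, these are independent samples from $P$ and $P_X$.

Let $E$ be the event that each of $S_1,S_2$ contains at least $n$ labeled and $N$ unlabeled Poisson points, and that $Z_1,Z_2\le40C_3m\mu$. On $E$, any estimator coincides with a randomized function $\tilde A$ of the Poisson observations alone.

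Fix a cell $c$, and let $E_c$ be the event that it is a signal and contains no labeled point. This event is independent of $\theta$ and has probability at least $1/(3e)$. Conditionally on $E_c$, two facts hold.

- The observation in $c$ does not depend on $\theta$. By condition 4, the distributions of all the observations under $\theta=1$ and $\theta=2$ are within total variation distance $1/4$.
- For either $\theta$, the event $E$ fails with probability at most $1/8$. By Markov's inequality, the bounds on $Z_1,Z_2$ fail with probability at most $1/20$. By Chebyshev's inequality, each cube contains at least $m/4$ signals except with probability $O(1/C_2)$. The Poisson counts then have means at least $C_2n/4$ and $C_2N/4$, so they fall short with probability $O(1/C_2)$. We choose $C_2$ large enough.

Let $f_i$ be the fraction of the volume of $c$ that lies in $\tilde A\triangle A_i$. Since $f_1+f_2=1$, the two facts give
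$$
\mathbb E[f_\theta\mathbf 1_E\mid E_c]\ge\tfrac12\big(1-\tfrac14\big)-\tfrac18=\tfrac14 .
$$
On $E\cap E_c$, we have $P_X(c)\ge\alpha/(40C_3m)$. By (6), the cell then contributes $P_X(c)f_\theta\,t/32$ to $\mathcal L^0(\tilde A)$. Sum over the cells and apply Lemma 6. ∎

### C.3 Imitating a signal with decoys

We first express $G_b$ as an affine combination of neutral distributions that are arbitrarily close to one another.

**Lemma 8.** *For $b\in\{0,1,2\}$ and $0<u\le t$, there is a signed measure $\chi_{b,u}$ on three neutral distributions, all within $W_1$-distance $u/2$ of $F^\circ_{H_b}$, such that*
$$
\int\chi_{b,u}(dF)=1,\qquad\int F\,\chi_{b,u}(dF)=G_b,\qquad\|\chi_{b,u}\|\le7t/u .
$$

*Proof.* Let $H=H_b$, let $H'$ be its translate by $u$, and let $\bar H=(H+H')/2$. Then
$$
\mathrm{Ent}(H')=\mathrm{Ent}(H),\qquad\mathrm{Ent}(\bar H)=\mathrm{Ent}(H)+\tfrac14\mathrm{Div}(H,H').
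$$
As $H$ has an atom of mass at least $1/2$, we have $u/4\le\mathrm{Div}(H,H')\le u$. Hence $\beta'=s(\mathrm{Ent}(\bar H))-s(\mathrm{Ent}(H))$ lies in $[u/64,u/12]$, and
$$
F^\circ_{\bar H}-\tfrac12F^\circ_H-\tfrac12F^\circ_{H'}=\beta'(\delta_1-\delta_2).
$$
Also $G_b=F_H^\circ+\beta(\delta_1-\delta_2)$, where $\beta=s(t/8)-s(\mathrm{Ent}(H))$ satisfies $|\beta|\le t/24$. Therefore
$$
G_b=F_H^\circ+\frac\beta{\beta'}\Big(F^\circ_{\bar H}-\tfrac12F^\circ_H-\tfrac12F^\circ_{H'}\Big).
$$
These coefficients define $\chi_{b,u}$, and $1+2|\beta|/\beta'\le7t/u$. The distance bounds follow from (5). ∎

**Lemma 9.** *Let $d>2h$, $K\ge1$ and $\mu=1/(28C_0C_1K)$. There are distributions $\Pi_\pm$ satisfying conditions 1–3 of Lemma 7, with $C_3$ depending only on $d$ and $h$, such that*
$$
\|\mathsf O\Pi_--\mathsf O\Pi_+\|\le p^2e^{-K}/K .
$$

*Proof.* **Step 1: the priors.** Let $\mathcal G_b$ be the image of the signed measure
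$$
\sum_{k\ge0}e^{-\mu}\frac{\mu^k}{k!}\,dx_1\cdots dx_k\prod_{i=1}^k\sigma(dw_i)\,\chi_{b,\,tD_i^h}(dF_i)
$$
under the map $(x,w,F)\mapsto\sum_iw_i\delta_{x_i}\otimes F_i$.

This measure is carried by decoys. Indeed, $W_1(F_i,F^\circ_{H_b})\le tD_i^h/2$ and $D_i,D_j\le\|x_i-x_j\|$ for $i\ne j$. Moreover $W_1(F^\circ_{H_b},F^\circ_{\delta_0})\le t/2$. Lemmas 4, 5 and 8 give
$$
\|\mathcal G_b\|\le\sum_k(7\mu C_0C_1K)^k=\sum_k4^{-k}\le2,\qquad\int\|\xi\|\,|\mathcal G_b|(d\xi)\le\frac1K\sum_kk4^{-k}\le\frac1K .
$$
Each $\mathcal G_b$ has total mass $1$. Hence the positive and negative parts of $\mathcal D=\mathcal G_2-\frac12(\mathcal G_0+\mathcal G_1)$ have the same mass $v\le2$. Writing $\delta_\varnothing$ for the point mass at the empty decoy, set
$$
3\Pi_-=\tfrac12(\delta_{\xi_0}+\delta_{\xi_1})+\mathcal D^++(2-v)\delta_\varnothing,\qquad
3\Pi_+=\delta_{\xi_2}+\mathcal D^-+(2-v)\delta_\varnothing .
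$$
These are probability distributions. They satisfy conditions 1–3, since $1/K=28C_0C_1\mu$.

**Step 2: the observations.** Let $O(x,j,F)$ be the distribution of the following configuration. It has $j_i$ points at $x_i$, and each independently receives a response from $F_i$ with probability $p$. Put
$$
U_b(x,j)=\int O(x,j,F)\prod_i\chi_{b,\,tD_i^h}(dF_i).
$$
The multiplicities in a decoy are independent Poisson variables with means $w_i$. Thus
$$
\mathsf O\mathcal G_b=\sum_ke^{-\mu}\frac{\mu^k}{k!}\int\sum_{j_1,\dots,j_k\ge0}\Big(\prod_i\sigma_{j_i}\Big)U_b(x,j)\,dx .
$$
When all $j_i=1$, the map $F\mapsto O(x,j,F)$ is affine in each $F_i$, so $U_b(x,j)=O(x,j,(G_b,\dots,G_b))$. Consequently $\mathsf O\delta_{\xi_b}$ is given by the same formula, with $\mathbf 1_{\{j_i=1\}}$ in place of $\sigma_{j_i}$. With $U=U_2-\frac12(U_0+U_1)$, we obtain
$$
3(\mathsf O\Pi_--\mathsf O\Pi_+)=\sum_ke^{-\mu}\frac{\mu^k}{k!}\int\sum_j\Big(\prod_i\sigma_{j_i}-\prod_i\mathbf 1_{\{j_i=1\}}\Big)U(x,j)\,dx .\tag{7}
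$$

**Step 3: the bound.** Restricted to configurations with at most one response, $O(x,j,F)$ is jointly affine in $(F_1,\dots,F_k)$. By Lemma 8 and the first identity in (6), $U(x,j)$ vanishes on these configurations. The probability of two or more responses is at most $p^2(\sum_ij_i)^2/2$. Hence
$$
\|U(x,j)\|\le p^2\,7^k\prod_iD_i^{-h}(1+j_i)^2 .
$$
By Lemma 4, $\sum_j(1+j)^2|\sigma_j|\le2C_1$. Changing one factor at a time gives
$$
\sum_j\Big|\prod_i\sigma_{j_i}-\prod_i\mathbf 1_{\{j_i=1\}}\Big|\prod_i(1+j_i)^2\le kC_1e^{-K}(2C_1)^{k-1}.
$$
By Lemma 5, the norm of (7) is therefore at most
$$
\tfrac12p^2e^{-K}\sum_kk(14\mu C_0C_1)^k=\tfrac12p^2e^{-K}\sum_kk(2K)^{-k}\le p^2e^{-K}/K .\qquad∎
$$

### C.4 Proof of Theorem 2

**Step 1: the parametric term.** Take $P_X$ uniform on each $S_i$, with the prescribed masses. Let $F_x^*=F_{\delta_0,q}$, where $q=1/8-u$ on $S_\theta$, $q=1/8+u$ on $S_{3-\theta}$, and $q=1/8$ elsewhere. For $u\le1/16$, the Kullback–Leibler divergence between the two distributions of the data is at most $Cnu^2$. For every set, the two losses add up to at least $\alpha u$.

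Choose $u$ to be a small multiple of $n^{-1/2}$. Pinsker's inequality and Lemma 6 give $\mathfrak R\ge C^{-1}n^{-1/2}$. If $d\le2h$, then $\rho=n^{-1/2}$ and the proof is complete. We now suppose that $d>2h$.

**Step 2: the case $T\ge n^2$.** Take $\Pi_-=\frac12(\delta_{\xi_0}+\delta_{\xi_1})$, $\Pi_+=\delta_{\xi_2}$, $m=\lceil4C_2^2n^2\rceil$ and $\mu=C_2T/m$. By (6), $\mathsf O\Pi_-$ and $\mathsf O\Pi_+$ agree on configurations with at most one response. Hence
$$
m\|\mathsf O\Pi_--\mathsf O\Pi_+\|\le m(p\mu)^2=C_2^2n^2/m\le1/4 .
$$
Lemma 7 gives $\mathfrak R\ge C^{-1}n^{-2h/d}$. This suffices, because $T\log(1+n^2/T)\ge n^2\log2$.

**Step 3: the case $T<n^2$.** Here $\Lambda=\log(1+n^2/T)\ge\log2$. Apply Lemma 9 with $K=\Lambda+K_0$, where $K_0\ge1$ is a constant. Let $m=\lceil C_2T/\mu\rceil$, so that $m\le CTK$. Then
$$
m\|\mathsf O\Pi_--\mathsf O\Pi_+\|\le C\frac{n^2}Te^{-K}\le Ce^{-K_0},
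$$
where $C$ does not depend on $K_0$. Choose $K_0$ so that this is at most $1/4$. Lemma 7 then gives
$$
\mathfrak R\ge C^{-1}m^{-h/d}\ge C^{-1}(T\Lambda)^{-h/d}.
$$
Together with Step 1, this proves the theorem. ∎

## D Proofs for Section 3.3

### Proof of Proposition 2

We use the scaling and notation of Section C, with $m=2n$. Let $P_X$ spread mass $(1-\varepsilon)/2$ uniformly on the cells of $S_1$, mass $(1-\varepsilon)/2$ uniformly on $S_3$, and mass $\varepsilon$ uniformly on $S_4$. Draw independent fair bits $b(c)$, and set
$$
F_x^*=F_{H_{b(c)},\,x^{(1)}/32}\ \text{ on a cell }c,\qquad F_x^*=F_{\delta_0,\,(2+x^{(1)})/32}\ \text{ on }S_3,\qquad F_x^*=F_{\delta_0,\,(4+x^{(1)})/32}\ \text{ on }S_4 .
$$
By (5), these distributions belong to $\mathcal M$. They share the same design, the same entropy function and the region $A^*=A_1$. On the cells, $\lambda_\varepsilon-\mathrm{Ent}(F_x^*)\ge1/64$.

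Each cell contains no labeled point with probability at least $3/4$, and its bit is then uniform given the data. By (1), rejecting a point of such a cell costs at least $1/64$. Accepting it costs, on average over the bit, at least $\frac14\mathrm{Div}(F_{H_0,q},F_{H_1,q})=t/16$. Integrating over the cells gives the result. ∎

### Proof of Corollary 1

Let $A_n^{\rm plug}$ be the same rule, calibrated on the first $n$ unlabeled points. Given the data, both rules accept on sublevel sets of $\mathrm{Ent}(\hat F_X)+\zeta$, so their acceptance events are nested. This score has a continuous distribution. By the Dvoretzky–Kiefer–Wolfowitz inequality, as in Dombry and Zaoui (2025, Proposition 5), each acceptance probability differs from $1-\varepsilon$ by at most $Cn^{-1/2}$ in expected absolute value.

The two rules therefore disagree with probability at most $Cn^{-1/2}$. Since $|\mathrm{Ent}(F^*_X)-\lambda_\varepsilon|\le M$, Theorem 2 applied to $A_n^{\rm plug}$ gives
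$$
\sup_{P\in\mathcal M}\mathbb E\,\mathcal L(A_N^{\rm plug})\ge C^{-1}\rho_{n,n}-Cn^{-1/2}.
$$
Finally, $\rho_{n,n}\ge C^{-1}(n\log n)^{-h/d}$, and $n^{-1/2}$ is negligible in comparison because $d>2h$. ∎
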